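# Online Approximation of an Unknown Maximum ∞-Norm Margin: Tight Bounds on Updates and Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many updates an online algorithm needs to reach $1-\delta$ times the maximum ∞-norm margin when it is told only a lower bound $\gamma$ on that margin. Instances lie in $[-1,1]^n$, hyperplanes have a bias, and we assume $n\ge400$, $\delta\le1/10$ and $\gamma\le1/48$.

For $n\ge(\delta\gamma)^{-3}$ the answer is $\Theta(\ln n/(\delta^3\gamma^2))$. In the same range, any such algorithm that predicts with its current hyperplane makes $\Omega(\ln n/(\delta\gamma^2))$ mistakes in the worst case. Both lower bounds hold for randomized algorithms with unlimited memory, and both exceed by a factor $1/\delta$ what suffices when the margin is known. The algorithm PUMMA of Ishibashi, Hatano and Takeda attains both with $p=2\ln n/\delta$.

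In lower dimension the bounds of PUMMA can be improved. We give matching upper and lower bounds there too, for mistakes under the condition $\delta\ge e^{-n/600}\ln(1/\gamma)$. The algorithm for these upper bounds is not claimed to be efficient.

## 1 Introduction

The ∞-norm margin is the natural measure of separation when the target classifier is sparse. If instances in $[-1,1]^n$ are separable with ∞-norm margin $\gamma$, algorithms in the style of Winnow [15] make only $O(\ln n/\gamma^2)$ mistakes. One often also wants the learned hyperplane to have nearly the largest possible margin. ROMMA [14] achieves this online for the 2-norm, and ALMA [6] for finite $p\ge2$.

Ishibashi, Hatano and Takeda [10] introduced PUMMA, which also optimizes the bias. Without knowing the maximum $p$-norm margin $\gamma$, it reaches a fraction $1-\delta$ of it in $O((p-1)R^2/(\delta\gamma)^2)$ updates, where $R$ bounds the $p$-norms of the instances.

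PUMMA handles the ∞-norm only through a large finite $p$. The choice $p=c\ln n$ in their Corollary 4 loses a factor $e^{1/c}$ of the margin. A true $(1-\delta)$-approximation therefore needs $p$ of order $\ln n/\delta$, and the update bound becomes $O(\ln n/(\delta^3\gamma^2))$. The entropy-based algorithm ROME [16] avoids this detour, but it must be given the margin. The authors of [10] ask for an adaptive algorithm that treats the ∞-norm directly, and one might expect such an algorithm to remove the third power of $1/\delta$.

We show that no algorithm removes it in high dimension, and we find the optimal bounds in the other dimensions as well. We consider algorithms that converge to a $(1-\delta)$-approximation whenever a finite sequence of margin at least $\gamma$ is presented repeatedly. They are told neither the actual margin nor where an epoch ends. For $n\ge400$, $\delta\le1/10$ and $\gamma\le1/48$, the optimal worst-case counts have the following orders.

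| Quantity | Dimension | Optimal order |
|---|---|---|
| updates | $n\ge(\delta\gamma)^{-2}$ | $\dfrac{\ln(1+n\delta^2\gamma^2)}{\delta^3\gamma^2}$ |
| updates | $\delta^{-2}\le n\le(\delta\gamma)^{-2}$ | $\dfrac n\delta\ln\dfrac{2}{\delta\gamma\sqrt n}$ |
| updates | $n\le\delta^{-2}$ | $\dfrac n\delta\ln\dfrac2\gamma$ |
| mistakes | $n\ge\gamma^{-2}$ | $\dfrac{\ln(1+n\gamma^2)}{\delta\gamma^2}$ |
| mistakes | $n\le\gamma^{-2}$ | $\dfrac n\delta\ln\dfrac{2}{\gamma\sqrt n}$ |

The last two rows assume that the algorithm predicts with the hyperplane it holds and that $\delta\ge e^{-n/600}\ln(1/\gamma)$. They show that a more accurate approximation of the margin forces proportionally more mistakes in the worst case, however the approximate maximizer is chosen.

The lower bounds let the maximum margin decrease in steps of relative size about $\delta$, and after each step they make the algorithm solve a fresh learning problem in the same coordinates. The upper bounds use two ways of choosing a central hypothesis. One maximizes an entropy measured at several scales, and the other is a smoothed center of gravity.

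Several earlier results are close to ours. Shattering arguments [7, 18] give lower bounds of order $\ln n/\epsilon^2$ at accuracy $\epsilon$ in high dimension, and Klein and Young [12] prove bounds of this form for Dantzig–Wolfe algorithms. For our problem this order corresponds to $\ln n/(\delta\gamma)^2$ updates and $\ln n/\gamma^2$ mistakes. We know of no published bound that is stronger and applies to all approximate maximizers. Slow convergence is known for particular methods that solve a linear program exactly at each step, namely LPBoost [21] and Kelley's method [19, Section 3.3]. Chen, Sidford and Tu [4] bound from below the number of rebuilds of an approximate matching under edge deletions. Their adversary also works in phases of decreasing optimum. Ho-Nguyen et al. [9] give translation-invariant upper bounds for online margin maximization, but they require a smooth and strictly convex norm, which excludes the ∞-norm. The sources of our algorithmic tools are named in Section 4.

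## 2 Preliminaries

Throughout, $n\ge400$, $0<\delta\le1/10$ and $0<\gamma\le1/48$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Norm and margin

An example is a pair $(x,y)\in[-1,1]^n\times\{-1,+1\}$. For $1/p+1/q=1$, the $p$-norm margin of a hyperplane $(w,b)$ with $w\ne0$ on a finite sequence $S$ is
$$\min_{(x,y)\in S}\frac{y(w\cdot x+b)}{\|w\|_q}.$$
Unless we say otherwise, $p=\infty$ and $q=1$. We write $\gamma(S)$ for the maximum margin. We call $S$ *admissible* if it contains both labels and $\gamma(S)\ge\gamma$. A hyperplane is *$\delta$-optimal* for $S$ if its margin is at least $(1-\delta)\gamma(S)$.

Let $N=n+1$. We identify an example with the vector $z=y(x,1)\in[-1,1]^N$, and put
$$K=\{h=(w,b):\|w\|_1\le1,\ |b|\le1\},\qquad \rho_S(h)=\min_{z\in S}z\cdot h .$$
The function $\rho_S$ is concave. If $S$ is admissible, every separating hyperplane with $\|w\|_1=1$ has $|b|<1$, so $\gamma(S)=\max_K\rho_S\le1$. Moreover, any $h\in K$ with $\rho_S(h)>0$ has margin at least $\rho_S(h)$.

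### 2.2 Online learning

Before trial $t$ the algorithm holds a hypothesis $h_t=(w_t,b_t)$, which may depend arbitrarily on the earlier examples and on random bits. It predicts $\mathrm{sign}(w_t\cdot x_t+b_t)$ and then receives $y_t$. A wrong prediction is a *mistake*, and a trial with $h_{t+1}\ne h_t$ is an *update*. The algorithm may know $n$, $\delta$ and $\gamma$.

Let $S^k$ denote $k$ consecutive copies of $S$. An algorithm is a *$\delta$-maximizer* if, for every admissible $S$, the probability that its hypothesis after $S^k$ is $\delta$-optimal for $S$ tends to 1 as $k\to\infty$. This is the kind of guarantee that PUMMA gives when run in epochs. A *$\delta$-tracker* meets the stronger requirement that its hypothesis after every admissible $S$ is $\delta$-optimal for $S$. We prove the lower bounds for all maximizers and the upper bounds with deterministic trackers.

We treat updates and mistakes together by a parameter $\theta$, which is $\delta$ for updates and $1$ for mistakes. Define
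$$d(\epsilon)=\frac{\ln(1+n\epsilon^2)}{\epsilon^2},\qquad \kappa=\min\Big\{1,\frac1{\theta\sqrt n}\Big\},\qquad
Q(\theta)=\begin{cases}d(\theta\gamma)/\delta&(\gamma\ge\kappa),\\[2pt] (n/\delta)\ln(2\kappa/\gamma)&(\gamma\le\kappa).\end{cases}$$
The table in Section 1 lists $Q(\delta)$ and $Q(1)$. Note that $d(\epsilon)\ge n\ln2$ when $n\epsilon^2\le1$.

### 2.3 Convexity and entropy

We use the following standard facts.

**Proposition 1 (Grünbaum's inequality, see [17])** Under a log-concave probability density on $\mathbb R^N$, a halfspace whose boundary contains the mean has probability at most $1-1/e$.

**Proposition 2 (Moreau, see [3])** Let $\varphi$ be a proper closed convex function on $\mathbb R^N$ and let $\eta>0$. The minimum in
$$\psi(v)=\min_h\Big\{\varphi(h)+\frac{\|v-h\|_2^2}{2\eta^2}\Big\}$$
is attained at a unique point $\hat v$. The function $\psi$ is convex, and its gradient $\nabla\psi(v)=(v-\hat v)/\eta^2$ is $\eta^{-2}$-Lipschitz.

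We write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. Relative entropy dominates squared Hellinger distance, so for every event $A$,
$$\mathrm{KL}(P'\|P)\ge\big(\sqrt{P(A)}-\sqrt{P'(A)}\big)^2. \tag{1}$$

## 3 Lower Bounds

### 3.1 Two tools

The first lemma is known in substance [7, 18]. We prove it in the exact form we need.

**Lemma 1** Let $m\ge200$ and $0<\epsilon\le1/2$. There are vectors $a_1,\dots,a_r\in[-1,1]^m$ with $r=\Omega(\ln(1+m\epsilon^2)/\epsilon^2)$ and the following property. For every $\xi\in[-\epsilon,\epsilon]^r$, some probability vector $v\in\mathbb R^m$ satisfies $a_i\cdot v=\xi_i$ for all $i$.

**Proof:** Let $s=\min\{\lfloor1/(4\epsilon^2)\rfloor,\lfloor m/200\rfloor\}$, $\ell=100s$ and $L=\lfloor\log_2(m/\ell)\rfloor$. Then $s,L\ge1$.

Draw $\beta_1,\dots,\beta_\ell$ independently and uniformly from $\{-1,1\}^s$. Khintchine's inequality [20] gives $\mathbb E|\beta_k\cdot\alpha|\ge\|\alpha\|_2/\sqrt2$. Symmetrization and contraction [13] give
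$$\mathbb E\sup_{\|\alpha\|_2=1}\Big(\mathbb E|\beta_1\cdot\alpha|-\frac1\ell\sum_k|\beta_k\cdot\alpha|\Big)\le2\,\mathbb E\Big\|\frac1\ell\sum_k\beta_k\Big\|_2\le2\sqrt{s/\ell}=\frac15 .$$
So we can fix the $\beta_k$ such that $\frac1\ell\sum_k|\beta_k\cdot\alpha|\ge\|\alpha\|_2/2$ for all $\alpha$.

Put $r=sL$. Form an $r\times m$ matrix whose columns are the $\ell2^L\le m$ vectors $(\omega_1\beta_k,\dots,\omega_L\beta_k)$ with $k\le\ell$ and $\omega\in\{-1,1\}^L$, padded with zero columns. For $\alpha=(\alpha_1,\dots,\alpha_L)\in(\mathbb R^s)^L$, the largest inner product of $\alpha$ with a column is
$$\max_k\sum_l|\beta_k\cdot\alpha_l|\ge\frac12\sum_l\|\alpha_l\|_2\ge\frac{\|\alpha\|_1}{2\sqrt s}\ge\epsilon\|\alpha\|_1 .$$
Hence the convex hull of the columns contains $[-\epsilon,\epsilon]^r$, and we take the rows as the $a_i$.

If $s=\lfloor m/200\rfloor$, then $r\ge m/400$, which suffices because $\ln(1+t)\le t$. Otherwise $s\ge1/(8\epsilon^2)$ and $L\ge\frac12\log_2\max\{2,m\epsilon^2/25\}$, which also suffices. ■

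Our adversaries present short blocks of examples. The next lemma gives the algorithm time to converge between blocks.

**Lemma 2** Fix a $\delta$-maximizer. Let $E_1,\dots,E_T$ be random blocks with finitely many outcomes, independent of the algorithm's random bits, such that $E_1\cdots E_t$ is always admissible for all $t\ge1$. Let $S_0$ be empty. There are fixed integers $k_t\ge1$ such that, with $S_t=(S_{t-1}E_t)^{k_t}$, the hypothesis $h^{(t)}$ held after $S_t$ is $\delta$-optimal for $E_1\cdots E_t$ with probability at least $9/10$.

**Proof:** The sequence $S_{t-1}E_t$ contains the same examples as $E_1\cdots E_t$, so it is admissible. By the definition of a maximizer, every sufficiently large $k_t$ works for any one outcome. There are finitely many outcomes, so one $k_t$ works for all. ■

In the final sequence $S_T$, the block $E_t$ arrives when the algorithm holds $h^{(t-1)}$, which depends only on $E_1,\dots,E_{t-1}$ and the random bits. A lower bound on an expected count for the random sequence $S_T$ yields, by averaging, the same bound for one fixed admissible sequence. For trackers we can take every $k_t=1$.

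Below, *the pair $\pm x$* means the block $(x,+1),(-x,-1)$. The smaller value of $y(w\cdot x+b)$ on this block is $w\cdot x-|b|$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_T$ for the indicator vector of a set $T$ of coordinates.

### 3.2 Forcing updates

**Lemma 3** Let $2\gamma\le g\le1/24$. Every $\delta$-maximizer makes $\Omega(d(\delta g)\ln(g/\gamma)/\delta)$ updates in expectation on some admissible sequence.

**Proof:** Take $a_1,\dots,a_r$ from Lemma 1 with $m=n$ and $\epsilon=4\delta g$, so that $r=\Omega(d(\delta g))$. Let $J=\lceil\ln(g/\gamma)/(4\delta)\rceil$ and $g_j=g(1+4\delta)^{1-j}$. Then $g_J\ge\gamma$.

There are $J$ phases. Phase $j$ consists of the pairs $\pm x_{j,1},\dots,\pm x_{j,r}$, where
$$x_{j,i}=g_j\mathbf 1+\tfrac12\sigma_{j,i}a_i\in[-1,1]^n$$
and the $\sigma_{j,i}$ are independent uniform signs.

By Lemma 1 there is a probability vector $v_j$ with $a_i\cdot v_j=4\delta g_j\sigma_{j,i}$ for all $i$. Then
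$$v_j\cdot x_{j,i}=(1+2\delta)g_j,\qquad v_j\cdot x_{j',i}\ge g_{j'}-2\delta g_j\ge(1+2\delta)g_j\quad(j'<j).$$
So the maximum margin is at least $(1+2\delta)g_j\ge\gamma$ throughout phase $j$, and Lemma 2 applies. Every $\delta$-optimal hyperplane in this phase has margin at least $(1-\delta)(1+2\delta)g_j>g_j$.

Suppose that $E_t$ is the pair $\pm x_{j,i}$, and write $h^{(t-1)}=(w,b)$. This hypothesis is independent of $\sigma_{j,i}$. With probability at least $1/2$ we therefore have $\sigma_{j,i}a_i\cdot w\le0$, and hence $w\cdot x_{j,i}-|b|\le g_j\|w\|_1$. In that case $h^{(t-1)}$ is not $\delta$-optimal for $E_1\cdots E_t$.

Thus $h^{(t)}\ne h^{(t-1)}$ with probability at least $1/2-1/10$, and the expected number of updates is at least $2rJ/5$. ■

### 3.3 Forcing mistakes

The examples of Lemma 3 need only be slightly too close to the algorithm's hyperplane. To force mistakes we need examples that are misclassified in the current phase but do no harm to later phases. We first use a perturbation of relative size $O(\delta)$ to make the algorithm put weight on a set $T_j$ of coordinates. We then present examples that are strongly negative on $T_j$.

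**Lemma 4** Let $2\gamma\le g\le1/24$ and $\delta\ge e^{-n/600}\ln(1/\gamma)$. Every $\delta$-maximizer makes $\Omega(d(g)\ln(g/\gamma)/\delta)$ mistakes in expectation on some admissible sequence.

**Proof:** Let $J=\lceil\ln(g/\gamma)/(8\delta)\rceil$ and $g_j=g(1+8\delta)^{-j}$. Then $g_{J-1}\ge\gamma$ and $J\le\lceil e^{n/600}\rceil$.

Put $m=\lfloor n/16\rfloor$, and identify the first $8m$ coordinates with $\{1,\dots,m\}\times\{1,\dots,8\}$. By Hoeffding's inequality, a fraction at most $e^{-m/32}$ of the words in $\{1,\dots,8\}^m$ agree with a given word in more than $m/4$ places. Greedy selection therefore gives at least $e^{m/32}\ge e^{n/600}$ words that pairwise agree in at most $m/4$ places. Their graphs provide sets $T_1,\dots,T_J$ of coordinates with
$$|T_j|=m,\qquad |T_j\cap T_{j'}|\le m/4\quad(j\ne j').$$
At least $n/2\ge200$ coordinates remain. On these, take $a_1,\dots,a_r$ from Lemma 1 with $\epsilon=12g$, so that $r=\Omega(d(g))$.

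With independent uniform signs $\sigma_{j,i}$ and $y_{j,i}$, define
$$s_j=g_j(\mathbf 1+16\delta\,\mathbf 1_{T_j}),\qquad x_{j,i}=6g\,\mathbf 1-16g\,\mathbf 1_{T_j}+\tfrac12\sigma_{j,i}a_i .$$
These vectors lie in $[-1,1]^n$. Phase $j$ starts with the pair $\pm s_j$. It continues with $r$ blocks, the $i$-th of which is the single example $(y_{j,i}x_{j,i},\,y_{j,i})$.

We first bound the margin. Let $v_j$ be a probability vector on the remaining coordinates with $a_i\cdot v_j=12g\sigma_{j,i}$ for all $i$. Let $u_j=\frac1{2m}\mathbf 1_{T_j}+\frac12v_j$, which is again a probability vector. For $j'<j$,
$$u_j\cdot s_j=(1+8\delta)g_j=g_{j-1},\qquad u_j\cdot s_{j'}\ge g_{j'}\ge g_{j-1},$$
$$u_j\cdot x_{j,i}=6g-8g+3g=g,\qquad u_j\cdot x_{j',i}\ge6g-2g-3g=g .$$
So the maximum margin is at least $g_{j-1}\ge\gamma$ throughout phase $j$, and Lemma 2 applies.

Now let $E_t$ be the example $(y_{j,i}x_{j,i},y_{j,i})$. With probability at least $9/10$, the hypothesis $h^{(t-1)}=(w,b)$ is $\delta$-optimal for the earlier examples, which include $\pm s_j$. Condition on such a history and scale so that $\|w\|_1=1$. Then
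$$g_j(1+16\delta\,w\cdot\mathbf 1_{T_j})\ge w\cdot s_j\ge(1-\delta)(1+8\delta)g_j .$$
This gives $16\,w\cdot\mathbf 1_{T_j}\ge7-8\delta>6$. Consequently,
$$y_{j,i}\big(w\cdot y_{j,i}x_{j,i}+b\big)=w\cdot x_{j,i}+y_{j,i}b<\tfrac12\sigma_{j,i}a_i\cdot w+y_{j,i}b .$$
The two signs are independent of the history, so the right side is a symmetric random variable. It is at most 0 with probability at least $1/2$, and then the algorithm makes a mistake. The expected number of mistakes is at least $9rJ/20$. ■

## 4 A Matching Algorithm

Our algorithm, shown in Figure 1, stores all examples and keeps its hypothesis as long as $\rho_S$ certifies that it is $\delta$-optimal. The two replacement rules are defined in Sections 4.1 and 4.2.

> **TRACK($\theta$)**
>
> 1. (Initialization) Start with $h=(0,1)$. While only one label $y$ has appeared, hold $h=(0,y)$.
> 2. Once both labels have appeared, do the following after each example. Let $S$ be the sequence so far. If $\rho_S(h)\ge(1-\delta)\gamma(S)$, keep $h$. Otherwise:
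>
>    (a) If $\gamma(S)>\kappa$, let the *level* $\tau$ be the largest integer power of $1-\delta/2$ that is at most $\gamma(S)$. Replace $h$ by the entropy center of $V_S=\{u\in K:\rho_S(u)\ge\tau\}$ at scale $\theta\tau/2$.
>
>    (b) If $\gamma(S)\le\kappa$, replace $h$ by the smoothed centroid $c_S$.

Figure 1: The algorithm TRACK.

### 4.1 The entropy center

The usual maximum entropy rule leads to a bound of order $\ln n/\epsilon^2$ at scale $\epsilon$. To match Section 3 we need
$$D(\epsilon)=\ln(2+n\epsilon^2)/\epsilon^2 .$$
We obtain it by combining Maurey's sampling argument with entropies at several scales. Multiscale entropies appear in [1], and a multiscale approach to proper online learning, with extra logarithmic factors, appears in [5].

Fix $0<\epsilon\le1/2$. Let $j$ range over the integers $j\ge0$ for which $\epsilon_j=2^{j-1}\epsilon$ is at most 4, and put $k_j=\lceil128(j+1)/\epsilon_j^2\rceil$.

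Every $u\in K$ has $\|u\|_1\le2$. Consider the random vector that equals $2\,\mathrm{sign}(u_i)e_i$ with probability $|u_i|/2$ for $i=1,\dots,N$, and equals 0 otherwise. Its mean is $u$. Let $Y_j$ be the average of $k_j$ independent copies. For $z\in[-1,1]^N$, Hoeffding's inequality gives
$$\Pr\big[z\cdot(Y_j-u)\ge\epsilon_j/2\big]\le e^{-k_j\epsilon_j^2/32}\le e^{-4(j+1)}\le3^{-j-1}/8. \tag{2}$$

For a probability measure $\mu$ on $K$, let $P_{j,\mu}$ be the law of $Y_j$ when $u$ is first drawn from $\mu$. Define
$$F(\mu)=\sum_j3^jH(P_{j,\mu}).$$
For a nonempty compact convex set $V\subseteq K$, let $\Phi(V)$ be the maximum of $F$ over probability measures on $V$. It is attained because $F$ is weakly continuous. Fix a maximizer. Its mean $c(V)\in V$ is the *entropy center* of $V$ at scale $\epsilon$. The potential $\Phi$ cannot increase when $V$ shrinks.

**Lemma 5** We have $0\le\Phi(V)\le O(D(\epsilon))$. Suppose that $V'\subseteq V$ is nonempty, compact and convex, and that some $z\in[-1,1]^N$ satisfies $z\cdot u\ge z\cdot c(V)+\epsilon$ for all $u\in V'$. Then $\Phi(V')\le\Phi(V)-1/24$.

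**Proof:** The vector $Y_j$ takes at most $\binom{2N+k_j}{k_j}$ values, and $k_j=\Theta((j+1)4^{-j}\epsilon^{-2})$. Therefore
$$H(P_{j,\mu})\le k_j\ln\big(e(1+2N/k_j)\big)=O\big((j+1)^24^{-j}D(\epsilon)\big).$$
Multiplying by $3^j$ and summing proves the first claim.

For the second, let $\mu$ and $\mu'$ be the chosen maximizers for $V$ and $V'$. Put $\alpha=z\cdot c(V)+\epsilon$, and let $X=\alpha-z\cdot u$ with $u\sim\mu$. Then $\mathbb EX=\epsilon$. Since $V'$ is nonempty, $\alpha\le2$, and so $X\le4$. Hence
$$X\le\epsilon_0+\sum_j\epsilon_j\,\mathbb 1[X\ge\epsilon_j].$$
Taking expectations gives $\sum_j2^j\Pr[X\ge\epsilon_j]\ge1$. Since $\sum_{j=0}^\infty2^j3^{-j-1}=1$, some $j$ has $\Pr[X\ge\epsilon_j]\ge\nu$, where $\nu=3^{-j-1}$.

Fix this $j$. Write $P=P_{j,\mu}$, $P'=P_{j,\mu'}$ and $A=\{Y:z\cdot Y\le\alpha-\epsilon_j/2\}$. Applying (2) to $z$ and to $-z$ yields
$$P(A)\ge\nu/2,\qquad P'(A)\le\nu/8 .$$

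For $0<t<1$ let $\mu_t=(1-t)\mu+t\mu'$ and $P_t=(1-t)P+tP'$. We have
$$H(P_t)=(1-t)\big[H(P)+\mathrm{KL}(P\|P_t)\big]+t\big[H(P')+\mathrm{KL}(P'\|P_t)\big].$$
Use this identity at scale $j$ and concavity of $H$ at the other scales. Since $\mu_t$ is supported on $V$,
$$F(\mu)\ge F(\mu_t)\ge(1-t)F(\mu)+tF(\mu')+t\,3^j\,\mathrm{KL}(P'\|P_t).$$
Rearrange, divide by $t$, apply (1), and let $t\to0$. This gives
$$F(\mu)-F(\mu')\ge3^j\big(\sqrt{\nu/2}-\sqrt{\nu/8}\big)^2=3^j\nu/8=1/24 .$$
■

### 4.2 The smoothed centroid

For small margins we use one potential for all levels together. It combines the center of gravity method with a Gibbs weight on the objective, as in [11], and with the Gaussian smoothing found in Hadwiger's formula for the Wills functional [8].

Let $\lambda=20N/\delta$ and $\eta=\delta\gamma/(8\sqrt N)$. For admissible $S$, put $\varphi_S(h)=-\lambda\ln\rho_S(h)$ if $h\in K$ and $\rho_S(h)>0$, and $\varphi_S(h)=+\infty$ otherwise. Let $\psi_S$ be the function that Proposition 2 associates with $\varphi_S$, and let $Z_S=\int_{\mathbb R^N}e^{-\psi_S}$. The *smoothed centroid* $c_S$ is the mean of the log-concave density $e^{-\psi_S}/Z_S$.

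**Lemma 6** We have $c_S\in K$ and $\rho_S(c_S)\ge(1-\delta)\gamma(S)$. If $v$ has density $e^{-\psi_S}/Z_S$, then for every $z\in S$,
$$\Pr\big[z\cdot v\ge(1-\delta)\gamma(S)\big]\ge4/5 .$$

**Proof:** Let $h^*$ maximize $\rho_S$ on $K$. The function $\psi_S$ grows quadratically and has a Lipschitz gradient, so integration by parts gives
$$\mathbb E\nabla\psi_S(v)=0,\qquad \mathbb E\big[\nabla\psi_S(v)\cdot(v-h^*)\big]=N,$$
$$\mathbb E\big(z\cdot\nabla\psi_S(v)\big)^2=\mathbb E\big[z^\top\nabla^2\psi_S(v)z\big]\le N/\eta^2 .$$
The first identity shows that $c_S=\mathbb E\hat v\in K$. The second, with convexity, shows that
$$\mathbb E\varphi_S(\hat v)\le\mathbb E\psi_S(v)\le\psi_S(h^*)+N=-\lambda\ln\gamma(S)+N .$$
Since $1-t\le-\ln t$, the nonnegative random variable $1-\rho_S(\hat v)/\gamma(S)$ has mean at most $N/\lambda=\delta/20$. Concavity of $\rho_S$ now gives the bound on $\rho_S(c_S)$.

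By Markov's inequality, $z\cdot\hat v\ge\rho_S(\hat v)\ge(1-\delta/2)\gamma(S)$ except with probability $1/10$. The third identity gives $\mathbb E(z\cdot(v-\hat v))^2\le\eta^2N=(\delta\gamma)^2/64$. So $|z\cdot(v-\hat v)|\le\delta\gamma/2\le\delta\gamma(S)/2$ except with probability $1/16$. A union bound finishes the proof. ■

**Lemma 7** On an admissible sequence, rule (b) is used only if $\gamma\le\kappa$, and then $O((n/\delta)\ln(2\kappa/\gamma))$ times.

**Proof:** The first claim follows from $\gamma\le\gamma(S)$. Let $S$ and $S'$ be the sequences at two consecutive uses. Some $z\in S'$ satisfies $z\cdot c_S<(1-\delta)\gamma(S')$. Let $B=\{v:z\cdot v\ge z\cdot c_S\}$. Lemma 6, the inequality $\psi_{S'}\ge\psi_S$, and Proposition 1 give, in this order,
$$\tfrac45Z_{S'}\le\int_Be^{-\psi_{S'}}\le\int_Be^{-\psi_S}\le(1-1/e)Z_S .$$
Hence $Z_{S'}\le\frac45Z_S$.

It remains to bound the range of $Z_S$. Taking $h=h^*$ in the definition of $\psi_S$ shows that
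$$Z_S\ge\gamma^\lambda(2\pi\eta^2)^{N/2}.$$
For the upper bound, $\delta\gamma\le\theta\kappa\le1/\sqrt n$ implies $N\eta\le1$. So $t^2/(2\eta^2)\ge N|t|-1/2$ for all real $t$. For $h\in K$ this yields $\|v-h\|_2^2/(2\eta^2)\ge N\|v\|_1-5N/2$. As $\gamma(S)\le\kappa$, integration gives
$$Z_S\le\kappa^\lambda(2e^{5/2}/N)^N .$$
Using $\kappa\ge1/\sqrt n$, the ratio of the two bounds is at most $(\kappa/\gamma)^{\lambda+N}(80/\delta)^N$. Its logarithm is $O((n/\delta)\ln(2\kappa/\gamma))$. ■

### 4.3 Proof of optimality

We can now combine the lemmas.

**Theorem 3** Let $n\ge400$, $0<\delta\le1/10$ and $0<\gamma\le1/48$.

(i) Every $\delta$-maximizer makes $\Omega(Q(\delta))$ updates in expectation on some admissible sequence. TRACK($\delta$) is a $\delta$-tracker and makes $O(Q(\delta))$ updates on every admissible sequence.

(ii) If $\delta\ge e^{-n/600}\ln(1/\gamma)$, every $\delta$-maximizer makes $\Omega(Q(1))$ mistakes in expectation on some admissible sequence. TRACK($1$) is a $\delta$-tracker and makes $O(Q(1))$ mistakes on every admissible sequence.

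**Proof:** For the lower bounds, apply Lemma 3 or Lemma 4 with $g=\max\{2\gamma,\kappa/24\}$. In both cases the bound is $\Omega(d(\theta g)\ln(g/\gamma)/\delta)$.

- If $\kappa\le48\gamma$, this is $\Omega(d(\theta\gamma)/\delta)$. For $\gamma\ge\kappa$ that is $\Omega(Q(\theta))$ by definition. For $\gamma<\kappa$ it is $\Omega(Q(\theta))$ because $d(\theta\gamma)\ge n\ln2$ and $2\kappa/\gamma\le96$.
- If $\kappa>48\gamma$, then $d(\theta g)\ge n\ln2$ and $\ln(g/\gamma)=\Omega(\ln(2\kappa/\gamma))$, and we again get $\Omega(Q(\theta))$.

We turn to the upper bounds. In rule (a) we have $\tau>(1-\delta/2)\gamma(S)$, and the new hypothesis lies in $V_S$. With Lemma 6, this shows that TRACK($\theta$) is a $\delta$-tracker.

The initialization costs $O(1)$ updates and mistakes, and every later mistake causes a replacement. Call a replacement *charged* if $\theta=\delta$, or if $\theta=1$ and it is caused by a mistake. It suffices to count charged replacements. By Lemma 7, rule (b) contributes $O(Q(\theta))$.

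Consider a charged use of rule (a) at $S'$, and suppose that the previous replacement was a use of rule (a) at $S$ with the same level $\tau$. If $\theta=\delta$, some $z\in S'$ satisfies
$$z\cdot c(V_S)<(1-\delta)\gamma(S')<\frac{1-\delta}{1-\delta/2}\,\tau\le\tau-\frac{\delta\tau}2 .$$
If $\theta=1$, the misclassified example satisfies $z\cdot c(V_S)\le0$. In both cases $z\cdot u\ge\tau$ on $V_{S'}\subseteq V_S$, so Lemma 5 applies with $\epsilon=\theta\tau/2$. Uncharged replacements do not increase $\Phi$, and the level never increases. Including its first replacement, level $\tau$ therefore contributes $O(D(\theta\tau/2))$.

Let $\bar g=\max\{\gamma,\kappa\}$. All levels that occur are at least $\bar g/2$, and they lie on a geometric grid of ratio $1-\delta/2$. For $t\ge1$ we have
$$D(t\epsilon)\le\frac{1+3\ln t}{t^2}D(\epsilon)\le\frac3tD(\epsilon).$$
Summing over the levels gives $O(D(\theta\bar g/4)/\delta)$.

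Rule (a) is used only if $\kappa<1$. Then $n\theta^2\bar g^2\ge1$, and the sum is $O(d(\theta\bar g)/\delta)$. The quantity $d(\theta\bar g)/\delta$ equals $Q(\theta)$ if $\gamma\ge\kappa$, and it equals $(n/\delta)\ln2\le Q(\theta)$ otherwise. ■

Some lower limit on $\delta$ is needed in part (ii). If an algorithm always holds a maximizer of $\rho_S$ on $K$, the hypotheses on which it errs are at 1-norm distance at least $\gamma$ from each other. Their number is thus bounded in terms of $n$ and $\gamma$ alone.

The proof also shows what knowledge of the margin is worth. Suppose that the algorithm is told that the whole sequence has maximum margin exactly $\gamma$, and need only reach $(1-\delta)\gamma$. It can use the entropy center at the single level $\tau=\gamma$, replacing $h$ whenever $\rho_S(h)<(1-\delta)\gamma$. By Lemma 5 this costs $O(D(\theta\gamma))$, which is $O(\delta\,Q(\theta))$ when $n\ge(\theta\gamma)^{-2}$.

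## 5 Consequences for PUMMA

Since $\|w\|_q\le\|w\|_1\le n^{1/p}\|w\|_q$, an admissible sequence has maximum $p$-norm margin at least $\gamma(S)$. Moreover, a hyperplane that attains a fraction $1-\delta_0$ of the maximum $p$-norm margin has ∞-norm margin at least
$$n^{-1/p}(1-\delta_0)\gamma(S)\ge\Big(1-\delta_0-\frac{\ln n}p\Big)\gamma(S). \tag{3}$$

**Lemma 8** Let $2\le p<\infty$ and $0<\delta_0<1$. Let $S$ contain both labels, have instances of $p$-norm at most $R$, and have maximum $p$-norm margin at least $\gamma$. On any number of copies of $S$, PUMMA$_p(\delta_0)$ makes $O(pR^2/(\delta_0\gamma)^2)$ updates and $O(pR^2/\gamma^2)$ mistakes. After sufficiently many copies it attains a fraction $1-\delta_0$ of the maximum $p$-norm margin.

**Proof:** Everything except the mistake bound is Theorem 3 of [10], and the mistake bound follows from the same analysis. Consider an update from $w$ to $w'$, and let $\zeta$ be the stored positive instance minus the stored negative instance after it. The constraints defining PUMMA give $w'\cdot\zeta\ge2$ and $(w'-w)\cdot\nabla\frac12\|w\|_q^2\ge0$. The function $\frac12\|\cdot\|_q^2$ is $\frac1{p-1}$-strongly convex in the $q$-norm [2], so
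$$\|w'\|_q^2-\|w\|_q^2\ge\|w'-w\|_q^2/(p-1).$$
Before the update, both stored examples have $y(w\cdot x+b)=1$ [10, Lemma 4]. A mistake therefore gives $w\cdot\zeta\le1$, and so $\|w'-w\|_q\ge1/(2R)$. Since $\|w\|_q\le1/\gamma$ at all times [10, Lemma 5], there are at most $4(p-1)R^2/\gamma^2$ mistakes after initialization. ■

**Corollary 4** Let $\delta\le1/10$, $\gamma\le1/48$ and $n\ge(\delta\gamma)^{-3}$. With $p=2\ln n/\delta$, PUMMA$_p(\delta/2)$ is a $\delta$-maximizer. Its worst-case numbers of updates and mistakes on admissible sequences are
$$\Theta\Big(\frac{\ln n}{\delta^3\gamma^2}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{\ln n}{\delta\gamma^2}\Big),$$
and no $\delta$-maximizer improves either by more than a constant factor.

**Proof:** The first claim and the upper bounds follow from (3) and Lemma 8 with $R=n^{1/p}\le2$. For the lower bounds, note that $n\delta^2\gamma^2\ge n^{1/3}$. Also $\ln(1/\gamma)/\delta\le n^{1/3}\le e^{n/600}$, because $n\ge480^3$. Now apply Theorem 3. ■

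For $p\ge\ln n$ the $p$-norm and the ∞-norm differ by at most a factor $e$, so one might hope to replace the factor $p-1$ in the bound of [10] by $\ln n$. This is impossible in general, even for mistakes.

**Corollary 5** Let $\gamma\le1/48$, $n\ge\gamma^{-3}$, $0\le\delta_0\le1/20$ and $20\ln n\le p\le e^{n/600}$. Suppose that an algorithm converges on admissible sequences, in the sense of Section 2.2, to a fraction $1-\delta_0$ of the maximum $p$-norm margin. Then it makes
$$\Omega\Big(\frac{\min\{p,\ \ln n/\delta_0\}}{\gamma^2}\Big)$$
mistakes in expectation on some sequence with $p$-norm margin at least $\gamma$ and instances of $p$-norm at most 2. For $\delta_0=0$ the minimum is read as $p$.

**Proof:** By (3), the algorithm is a $\delta$-maximizer for $\delta=\delta_0+\ln n/p\le1/10$. We have $\delta\ge e^{-n/600}\ln n\ge e^{-n/600}\ln(1/\gamma)$ and $n\gamma^2\ge n^{1/3}$. Apply Theorem 3(ii). ■

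## 6 Conclusion and Future Work

For $n\ge400$, $\delta\le1/10$ and $\gamma\le1/48$, we have determined the worst-case number of updates needed to approximate an unknown maximum ∞-norm margin online. We have also determined the number of mistakes when $\delta\ge e^{-n/600}\ln(1/\gamma)$. For $n\ge(\delta\gamma)^{-3}$, the direct algorithm asked for in [10] cannot have better worst-case bounds than PUMMA, apart from constants. In lower dimension TRACK improves on the bounds that Lemma 8 gives for PUMMA.

TRACK stores every example, and we have not bounded its running time. It is open whether its bounds can be reached while storing only a constant number of vectors, as PUMMA does. Our lower bounds use an adversarial order, so the optimal bounds for randomly ordered examples also remain open. The same is true of the optimal mistake bound for $\delta<e^{-n/600}\ln(1/\gamma)$.
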